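# Learning Non-Gaussian SEMs with Conditional Risk: An Elementary Proof for Both Directions of Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Birmpa and Morrison (2026) showed that a linear structural equation model (SEM) with i.i.d. noise of known density can be recovered by recursively comparing conditional risks. Their top-down recursion is correct whenever the noise has finite differential entropy, and their bottom-up recursion is correct under an additional regularity condition. The first proof uses the entropy power inequality, and the second uses moment identities for the score. We prove both theorems at full strength without these tools, by applying $\log w\le w-1$ to a shifted and rescaled copy of the noise density. Shifts reduce the top-down theorem to a least-squares calculation. Rescalings give the bottom-up theorem, using only one clause of the original regularity condition.

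## 1 Introduction

A directed acyclic graph (DAG) records which variables in a system act directly on which others. In a linear SEM, the observed vector $X=(X_1,\dots,X_d)^\top$ satisfies

$$X=\Lambda X+N, \tag{1}$$

where the nonzero entries of $\Lambda$ are the edges of a DAG and $N$ has independent coordinates. Structure learning asks for $\Lambda$ given the law of $X$.

**Learning the graph structure.** When the noise variances are equal, conditional variances reveal a topological ordering, starting from the sources (Chen et al., 2019) or from the sinks (Ghoshal and Honorio, 2018). For i.i.d. noise with density $f$, Shah et al. (2026) replace squared error by the loss $-\log f$. Their main theorem, Theorem 4 of that paper, says that the top-down recursion then recovers the ordering and all edge weights for every $f$ of finite entropy. Their Theorem 7 is the bottom-up counterpart for regular $f$.

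The delicate step in the top-down theorem is to show that omitting a parent raises the risk by an amount bounded away from zero over *all* regression coefficients. The loss may be discontinuous, infinite or unbounded below, and the noise may have no moments. This is where the original proof invokes the entropy power inequality.

**Our results.** We show that the excess risk under $-\log f$ always dominates a bounded version of squared error. The top-down theorem then follows as it does for least squares, from the positive definiteness of a second-moment matrix. One inequality yields the minimal risk, the uniqueness of the minimizer and the gap caused by a missing parent. We never consider the entropy of a sum or trace a noise term through the graph.

The same starting estimate proves the bottom-up theorem without computing a score. The proofs are self-contained, and their analytic inputs are $\log w\le w-1$, Tonelli's theorem and the triangle inequality in $L^2$.

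**Paper organization.** Earlier work is discussed in Section 2 and notation is set in Section 3. Section 4 states the results, and Appendix A contains their complete proofs.

## 2 Related Work

For Gaussian noise, identifiability under equal variances is due to Peters and Bühlmann (2014). The two recursions, and the inductions that justify them, come from Chen et al. (2019) and Ghoshal and Honorio (2018). We keep these inductions.

Beyond variance, Rajendran et al. (2021) order variables by Bregman information and assume that omitting a parent produces a strict gap. Kang et al. (2026) prove such a gap for a Fisher-information criterion and arbitrary sets of non-descendants, for positive $C^1$ noise densities satisfying further regularity conditions.

The closest work is Shah et al. (2026), which contains the only earlier proofs of the two theorems that we know. The conditional risk, the one-parameter family of residuals used in Lemma 5, and the examples of Section 4.5 are theirs. Table 1 shows what changes here.

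| Claim | Shah et al. (2026) | This paper |
|---|---|---|
| Regression on non-descendants cannot beat pure noise | Split the risk into entropy and KL divergence, and use monotonicity of entropy under convolution | Inequality (3) |
| The true weights are the only minimizer | Analyze the equality case | Inequality (3) |
| A missing parent leaves a uniform gap | Isolate the noise of the last missing parent, condition on the other noises, and apply the entropy power inequality | Inequality (3) |
| A non-sink beats pure noise | Differentiate under the expectation, and use a first moment and two score identities | A derivative vanishes at a minimum |

*Table 1: Ingredients of the two proofs.*

Our tools are classical. Bounding an expected log-likelihood ratio by a squared Hellinger distance is a standard step in consistency proofs for maximum likelihood (van der Vaart, 1998, Lemma 5.35). Hellinger bounds for translates are central to location estimation (Ibragimov and Has'minskii, 1981; Baraud et al., 2017). Comparing a long shift with many short ones is also a known device; see Compton and Schramm (2026, Lemma 3.13) for a recent instance. The term $\log|a|$ below is the Jacobian familiar from the likelihood in independent component analysis (Cardoso, 1997). Our contribution is to show that these tools suffice for both theorems.

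## 3 Notation

Let $\mathcal G$ be a DAG on $[d]=\{1,\dots,d\}$ with parent sets $\mathrm{PA}(i)$, so that $\Lambda_{ij}\ne0$ exactly when $j\in\mathrm{PA}(i)$. We write $\lambda_i^\top$ for the $i$th row of $\Lambda$. Thus $X_i=\lambda_i^\top X+N_i$, and $X=(I-\Lambda)^{-1}N$.

A *non-descendant* of $i$ is a vertex $j\neq i$ with no directed path from $i$ to $j$. For such $j$, the variable $X_j$ is a function of the noises other than $N_i$. A set of vertices is *ancestral* if it contains the parents of each of its members. For $S\subseteq[d]$, let $\mathbb R^S$ be the set of vectors in $\mathbb R^d$ that vanish outside $S$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^2}$ for the norm of $L^2(\mathbb R)$.

Throughout, $N_1,\dots,N_d$ are i.i.d. with density $f$, and $\xi,\xi'$ denote independent scalar variables with this density. Put $\rho_f=-\log f$, with value $+\infty$ where $f=0$. As in Shah et al. (2026), the standing assumption is that the differential entropy

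$$c_f=\mathbb E\,\rho_f(\xi)$$

is finite, that is, $\rho_f(\xi)$ is integrable.

## 4 Ordering by Conditional Risk

### 4.1 The Least-Squares Calculation

Suppose, for motivation only, that the noise is centered with variance $\sigma^2$. If $\beta$ is supported on non-descendants of $i$ and $v=\lambda_i-\beta$, then

$$\mathbb E(X_i-\beta^\top X)^2=\sigma^2+v^\top\,\mathbb E[XX^\top]\,v .$$

The matrix is positive definite, so the excess over $\sigma^2$ is at least a constant times $\|\lambda_i-\beta\|^2$. This singles out the true weights and penalizes any missing parent. We will obtain the same conclusion for $\rho_f$, with $|z|$ replaced by

$$\tau(z)=\frac{|z|}{1+|z|}.$$

The function $\tau$ is bounded, increases with $|z|$, and vanishes only at $0$.

### 4.2 Conditional Risks

**Definition 1 (Conditional risk; Shah et al., 2026).** For $i\notin S$,

$$\mathcal R_f(X_i\mid X_S)=\inf_{\beta\in\mathbb R^S}\mathbb E\,\rho_f(X_i-\beta^\top X). \tag{2}$$

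We use an infimum so that the existence of a minimizer is not presupposed. Both theorems rest on the following one-dimensional fact.

**Lemma 2 (Rescaling and shifting the noise).** *There is a constant $p>0$, depending only on $f$, such that for every real random variable $Z$ independent of $\xi$:*

*(a) for every $a\neq0$, the expectation $\mathbb E\,\rho_f(a\xi+Z)$ exists in $(-\infty,+\infty]$ and is at least $c_f+\log|a|$;*

*(b) $\mathbb E\,\rho_f(\xi+Z)\ge c_f+p^2\,\mathbb E\big[\tau(Z)^2\big]$.*

Each residual in (2) is a nonzero linear combination of the noises. Part (a) therefore also shows that the expectations in (2) are well defined.

### 4.3 The Top-Down Direction: Shifts

Regression on non-descendants can only shift a variable's own noise by an independent amount, so Lemma 2(b) applies.

**Lemma 3 (Risk grows away from the true weights).** *There is a constant $\kappa>0$, depending only on $f$ and $\Lambda$, such that for every $i$, every set $S$ of non-descendants of $i$, and every $\beta\in\mathbb R^S$,*

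$$\mathbb E\,\rho_f(X_i-\beta^\top X)\ \ge\ c_f+\kappa\,\tau\big(\|\lambda_i-\beta\|\big)^2. \tag{3}$$

*In particular, if $\mathrm{PA}(i)\subseteq S$, then $\mathcal R_f(X_i\mid X_S)=c_f$ and $\lambda_i$ is the unique minimizer. Otherwise $\mathcal R_f(X_i\mid X_S)>c_f$.*

Unlike the corresponding lemma of Shah et al. (2026), the last assertion does not need $S$ to be ancestral.

**Theorem 4 (Population correctness, top-down).** *Consider model (1) with i.i.d. noise of density $f$ and finite differential entropy. Starting from $S_1=\emptyset$, choose for $k=1,\dots,d$ any*

$$t_k\in\operatorname*{arg\,min}_{i\notin S_k}\mathcal R_f(X_i\mid X_{S_k}),\qquad S_{k+1}=S_k\cup\{t_k\}.$$

*The sequence $(t_1,\dots,t_d)$ orders $\mathcal G$ topologically. The regression selected at step $k$ has the unique minimizer $\lambda_{t_k}$, so it returns exactly the parents of $t_k$ and their weights.*

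### 4.4 The Bottom-Up Direction: Rescalings

Regression on a child can also rescale a variable's own noise. For $b\ne0$, let

$$\varphi_b(\varepsilon)=\mathbb E\,\rho_f\big((1-\varepsilon b)\xi-\varepsilon\xi'\big).$$

We assume only the following.

**(R0)** For every $b\neq0$, the function $\varphi_b$ is differentiable at $0$.

This is one clause of condition (R1) of Shah et al. (2026). That condition further requires absolute continuity of $f$, a finite first moment, differentiation under the expectation, and the identities $\mathbb E\,\rho_f'(\xi)=0$ and $\mathbb E[\xi\rho_f'(\xi)]=1$. We can omit these because Lemma 2(a) supplies a smooth curve that touches $\varphi_b$ from below at $0$, which determines the slope there.

**Lemma 5 (A child lowers the risk).** *Assume (R0). If $V$ is ancestral and $j\in V$ has a child in $V$, then $\mathcal R_f(X_j\mid X_{V\setminus\{j\}})<c_f$.*

**Theorem 6 (Population correctness, bottom-up).** *In the model of Theorem 4, assume (R0), which holds in particular under (R1). Starting from $V_1=[d]$, choose for $k=1,\dots,d$ any*

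$$t_k\in\operatorname*{arg\,max}_{i\in V_k}\mathcal R_f(X_i\mid X_{V_k\setminus\{i\}}),\qquad V_{k+1}=V_k\setminus\{t_k\}.$$

*The sequence $(t_d,\dots,t_1)$ orders $\mathcal G$ topologically, and the regression selected at step $k$ has the unique minimizer $\lambda_{t_k}$.*

### 4.5 Why the Two Directions Separate

The top-down recursion needs a lower bound on the risk of a wrong candidate, and Lemma 2 provides one for every $f$. The bottom-up recursion needs a wrong candidate to fall below $c_f$. The term $\log|a|$ leaves room for this, but without (R0) it need not happen.

Shah et al. (2026) exhibit this failure for centered exponential noise, and for Cauchy noise in a two-vertex model with weight at most $1$ in absolute value. Appendix B verifies both examples and extends the second to arbitrary graphs.

## 5 Conclusion

Both correctness theorems follow from comparing the noise density with its affine copies. The resulting proof is elementary, extends the missing-parent gap to all sets of non-descendants, and reduces (R1) to (R0).

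The entropy power inequality retains one quantitative advantage. For ancestral sets it gives a gap that depends on a single edge weight, whereas our constant $\kappa$ depends on $f$ and all of $\Lambda$. Neither theorem involves the size of the gap, but a finite-sample analysis would.

## References

- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517.
- Cardoso, J.-F. (1997). Infomax and maximum likelihood for blind source separation. *IEEE Signal Processing Letters*, 4(4):112–114.
- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106(4):973–980.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 1466–1475.
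- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Kang, B., Lee, D., Song, E. and Park, G. (2026). Local Fisher information enables sparse causal discovery. arXiv:2610.04291.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1):219–228.
- Rajendran, G., Kivva, B., Gao, M. and Aragam, B. (2021). Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families. *NeurIPS*, 34:18660–18672.
- Shah, U., Birmpa, P. and Morrison, R. (2026). Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

(a) For each $z$, the function $f_z(u)=|a|f(au+z)$ is a probability density. Since $f(\xi)>0$ almost surely, we may set $W=\sqrt{f_Z(\xi)/f(\xi)}$. By $\log w\le w-1$,

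$$\rho_f(a\xi+Z)=\rho_f(\xi)+\log|a|-2\log W\ \ge\ \rho_f(\xi)+\log|a|+2(1-W).$$

Integrating first over $\xi$ gives $\mathbb EW=\mathbb E\int\sqrt{ff_Z}=1-\tfrac12\mathbb E\|\sqrt f-\sqrt{f_Z}\|_{L^2}^2$. The right-hand side above is therefore integrable. Hence the left-hand side has an expectation, and

$$\mathbb E\,\rho_f(a\xi+Z)\ \ge\ c_f+\log|a|+\mathbb E\big\|\sqrt f-\sqrt{f_Z}\big\|_{L^2}^2. \tag{4}$$

(b) Take $a=1$. The nondecreasing function $G(x)=\sqrt{\mathbb P(\xi\le x)}$ rises by some $p>0$ across some unit interval. For $z\ne0$, cover that interval by $\lceil1/|z|\rceil\le1/\tau(z)$ consecutive intervals of length $|z|$. Across one of them, with endpoints $m$ and $m+z$, it rises by at least $p\,\tau(z)$.

The restrictions of $\sqrt f$ and $\sqrt{f_z}$ to $(-\infty,m]$ have $L^2$ norms $G(m)$ and $G(m+z)$. By the triangle inequality,

$$\big\|\sqrt f-\sqrt{f_z}\big\|_{L^2}\ \ge\ |G(m)-G(m+z)|\ \ge\ p\,\tau(z).$$

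This bound is trivial for $z=0$. Substituting it into (4) proves (b). ∎

### A.2 Proof of Lemma 3

Let $Y=X/(1+\|X\|)$, a bounded random vector. As an invertible linear image of $N$, the vector $X$ has a density, so $v^\top Y\ne0$ almost surely for each $v\neq0$. Thus $\mathbb E[YY^\top]$ has smallest eigenvalue $\mu>0$.

Put $v=\lambda_i-\beta$. Then $X_i-\beta^\top X=N_i+v^\top X$, and $v^\top X$ is independent of $N_i$ because $v$ is supported on non-descendants of $i$. Since $1+|v^\top X|\le(1+\|v\|)(1+\|X\|)$, Lemma 2(b) gives

$$\mathbb E\,\rho_f(X_i-\beta^\top X)-c_f\ \ge\ p^2\,\mathbb E\big[\tau(v^\top X)^2\big]\ \ge\ p^2\,\frac{\mathbb E\big[(v^\top Y)^2\big]}{(1+\|v\|)^2}\ \ge\ p^2\mu\,\tau(\|v\|)^2 .$$

This is (3), with $\kappa=p^2\mu$.

If $\mathrm{PA}(i)\subseteq S$, then $\beta=\lambda_i$ is allowed and has risk $c_f$, while by (3) every other $\beta$ has larger risk. If some parent $j$ lies outside $S$, then $\|v\|\ge|\Lambda_{ij}|$ for all $\beta\in\mathbb R^S$, so $\mathcal R_f(X_i\mid X_S)\ge c_f+\kappa\,\tau(\Lambda_{ij})^2>c_f$. ∎

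### A.3 Proof of Theorem 4

Suppose that $S_k$ is ancestral, as $S_1$ is. Then $S_k$ contains no descendant of any $i\notin S_k$, so Lemma 3 applies to every candidate. Candidates with all parents in $S_k$ have risk $c_f$, and the others have larger risk. A source of the subgraph induced on $[d]\setminus S_k$ is a candidate of the first kind.

Hence $\mathrm{PA}(t_k)\subseteq S_k$, the unique minimizer is $\lambda_{t_k}$, and $S_{k+1}$ is ancestral. By induction, every vertex is listed after its parents. ∎

### A.4 Proof of Lemma 5

Let $i\in V$ be a child of $j$, and put $b=\Lambda_{ij}\neq0$. For every $\varepsilon$,

$$(1-\varepsilon b)N_j-\varepsilon N_i=(1-\varepsilon b)(X_j-\lambda_j^\top X)-\varepsilon(X_i-\lambda_i^\top X).$$

The right-hand side involves only variables in $V$, and the coefficient of $X_j$ is $(1-\varepsilon b)+\varepsilon b=1$. It is therefore an admissible residual, so $\mathcal R_f(X_j\mid X_{V\setminus\{j\}})\le\varphi_b(\varepsilon)$.

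By Lemma 2(a), $\varphi_b(\varepsilon)-\log(1-\varepsilon b)\ge c_f$ near $0$, with equality at $0$. The derivative vanishes at this minimum, so $\varphi_b'(0)=-b\ne0$. Hence $\varphi_b$ takes a value below $\varphi_b(0)=c_f$. ∎

### A.5 Proof of Theorem 6

Suppose that $V_k$ is ancestral, as $V_1$ is. By acyclicity, some vertex of $V_k$ has no child in $V_k$. Because $V_k$ is ancestral, any such vertex $i$ has all its parents and none of its descendants in $V_k\setminus\{i\}$. By Lemma 3 its risk is $c_f$, with unique minimizer $\lambda_i$. By Lemma 5, every vertex with a child in $V_k$ has smaller risk.

Hence $t_k$ has no child in $V_k$. It follows that $V_{k+1}$ is ancestral and contains $\mathrm{PA}(t_k)$. By induction, every vertex is removed before its parents. ∎

## Appendix B: Two Failures of the Bottom-Up Statistic

This appendix is not used in the proofs above.

**Proposition 7.** *Suppose that either (i) $f(u)=e^{-(u+1)}\mathbf 1\{u\ge-1\}$, or (ii) $f$ is the standard Cauchy density and all entries of $\Lambda$ lie in $[-1,1]$. Then $\mathcal R_f(X_j\mid X_{[d]\setminus\{j\}})=c_f$ for every $j$. In particular, if $\mathcal G$ has an edge, the bottom-up recursion may select a non-sink at its first step.*

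*Proof.* The choice $\beta=\lambda_j$ has risk $c_f$, so it suffices to show that no residual does better. Write an arbitrary residual as $w^\top N$, where $w^\top(I-\Lambda)$ is its coefficient vector in terms of $X$.

In case (i) we follow Shah et al. (2026). The residual has mean zero and $\rho_f(u)\ge u+1$ for all $u$, so its risk is at least $1=c_f$.

In case (ii), the coefficient of $X_j$ is $1=w_j-\sum_{i\ne j}w_i\Lambda_{ij}$, which forces $a:=\sum_i|w_i|\ge1$. The scales of independent Cauchy variables add, so $w^\top N$ has the law of $a\xi$. By Lemma 2(a), its risk is at least $c_f+\log a\ge c_f$. ∎
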